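# Grammar-Aligned Decoding at the Wrong Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Masking ungrammatical tokens biases the samples of a language model. The ASAp algorithm of Park et al. removes this bias in the limit, but it has been observed to get worse before it gets better. We ask what ASAp samples in the meantime. For non-degenerate finite-state models and constraints, we prove that the prefixes of its samples first converge to the wrong distribution: the constrained model at a *higher temperature* $1/s$, where $s\in(0,1)$ solves an eigenvalue equation. If the model produces a valid output with probability $Z$, this phase lasts $\Theta(Z^{-s/(1-s)})$ iterations, the exponential of the order-$s$ Rényi entropy of the target. We find the exact limiting curve along which the error then falls. For arbitrary models and grammars on which masking terminates, we identify the exponent of ASAp's convergence rate. Finally, we modify ASAp's last draw so that every $f$-divergence from the target is non-increasing on every run, at no extra cost in model calls.

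## 1 Introduction

Applications often require the output of a language model to belong to a grammar. *Grammar-constrained decoding* (GCD) [4, 5] ensures this by masking the tokens after which no valid completion exists. Park et al. [1] showed that GCD does not sample from the model conditioned on the grammar, and named that task *grammar-aligned decoding* (GAD). Their algorithm, ASAp, records how much probability was masked along earlier samples and discounts those paths afterwards. Its first sample is a GCD sample, and its limit is the GAD distribution.

Little is proved about what lies between. The convergence theorem in [1] has no rate. Experiments find that convergence is slow and not monotone, and that ASAp can do worse than GCD [1, 2]. Its exact successor CARS [3] has a provably non-decreasing acceptance probability, again with no rate.

This paper shows that the intermediate samples follow a law of their own: **before ASAp converges, it raises the temperature of the model**. A prefix that has been explored often has had more of its invalid mass removed. ASAp therefore penalizes likely prefixes, and the penalty settles into a power of their probability.

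We first find the exponent of convergence for arbitrary models and grammars (Theorem 1). We then determine the trajectory for finite-state instances with long outputs: the temperature, the duration of the hot phase, and the shape of its end (Theorems 2 and 3). Even when GCD is exact, ASAp can move to total variation distance $1-o(1)$ from the target and stay there for exponentially many iterations. The same analysis gives the acceptance curve of CARS. Lastly, we show that the harm is avoidable. The data that ASAp collects define a decoder that is never worse than GCD and, on these instances, asymptotically never worse than ASAp (Theorem 4).

## 2 The Trajectory of ASAp

In this section, we recall the objects of [1] and express the error of ASAp through the prefixes it has not yet visited.

**Models and Grammars.** The vocabulary $\Sigma$ is finite. Outputs either end with an end marker or all have the same length. Let $P(u)$ be the probability that the model's output starts with $u$. Let $L\neq\emptyset$ be the set of grammatical outputs of positive probability, which we call sentences. Their prefixes form a tree $\mathcal T$ with root $\varnothing$ and leaf set $L$. We write $u^-$ for the parent of $u$, and $v\succeq u$ if $u$ is a prefix of $v$.

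The GAD target is $Q(w)=P(w)/Z$ for $w\in L$, where $Z=P(L)$. For any distribution $R$ on $L$, we write $R(u)$ for the probability of the prefix $u$. The *expected future grammaticality* of $u$ is $c(u)=ZQ(u)/P(u)$.

**Grammar-Constrained Decoding.** For an internal node $u$, let $\alpha(u)=\sum_{a:\,ua\in\mathcal T}P(a\mid u)$, and put $\alpha=1$ on leaves. The *leak* at $u$ is $\ell(u)=P(u)(1-\alpha(u))$. GCD moves from $u$ to its child $ua$ with probability
$$g(ua)=P(a\mid u)/\alpha(u)\ \ge\ P(a\mid u).$$
We set $g(\varnothing)=0$.

We assume throughout that GCD terminates almost surely, since otherwise ASAp may never finish its first iteration. The model then stays inside $\mathcal T$ forever with probability zero, so $P(u)(1-c(u))=\sum_{v\succeq u}\ell(v)$.

**ASAp.** Given the set $S$ of past samples, call a node *visited* if it is a prefix of a member of $S$. The *frontier* $F(S)$ is the set of minimal unvisited nodes of $\mathcal T$. ASAp puts $\tilde c_S=1$ on leaves and unvisited nodes, and on the remaining nodes it puts
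$$\tilde c_S(u)=\sum_{a:\,ua\in\mathcal T}P(a\mid u)\,\tilde c_S(ua).$$
It draws each token with probability proportional to $P(a\mid u)\tilde c_S(ua)$ and adds the resulting sentence to $S$. Let $\tilde Q_S$ be the law of this draw, and let
$$\tilde Z_S=\tilde c_S(\varnothing)=P(S)+\sum_{v\in F(S)}P(v).$$
The conditionals telescope, so $\tilde Q_S(u)=P(u)\tilde c_S(u)/\tilde Z_S$ for visited and frontier nodes. Thus ASAp *picks $v\in S\cup F(S)$ with probability $P(v)/\tilde Z_S$ and completes it by GCD*. A subscript $m$, as in $S_m$, $\tilde Q_m$ and $\tilde Z_m$, denotes the state after $m$ iterations.

**Example 1 (A banned token).** The model emits $n$ independent tokens `a`, `b`, `c` with probabilities $0.81$, $0.01$, $0.18$. The grammar forbids `c`. Under $Q$ the tokens are independent and `b` has probability $1/82$. GCD samples exactly from $Q$, so ASAp starts at its target. We will see that it then raises the probability of `b` in the early positions to $1/10$.

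**Distance to the Target.** For every $u\in\mathcal T$,
$$P(u)\,\tilde c_S(u)=ZQ(u)+\sum_{v\succeq u,\ v\text{ unvisited}}\ell(v).\tag{1}$$
Indeed, this holds at leaves and unvisited nodes, and at any other node both sides add up over the children. In particular, $\tilde c_S(u)$ decreases as $S$ grows, and $Z\le\tilde Z_S\le1$.

Let $\delta_S=1-Z/\tilde Z_S$. Every sentence satisfies $\tilde Q_S(w)\ge P(w)/\tilde Z_S=(1-\delta_S)Q(w)$, with equality on $S$. The total variation distance therefore satisfies
$$Q(S)\,\delta_S\ \le\ \mathrm{TV}(\tilde Q_S,Q)\ \le\ \delta_S.\tag{2}$$

## 3 The Rate of Convergence

Different subtrees interact only through the normalizer $\tilde Z_S$. We remove this interaction by running ASAp in continuous time, with the next iteration occurring at rate $\tilde Z_S$. Each $v\in S\cup F(S)$ is then picked at rate $P(v)$. Let $S(t)$ be the sample set at time $t$ and $N(t)$ the number of iterations so far.

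The visiting times have an explicit form. Give each node $v$ a standard exponential variable $E_v$. Let each internal node choose one child as its *heir*, the child $v$ being chosen with probability $g(v)$. All these variables are independent. Put $B_v=0$ if $v$ is an heir and $B_v=1$ otherwise, and define
$$\tau(u)=\sum_{v\preceq u}\frac{B_vE_v}{P(v)}.$$

**Lemma 1.** *The process can be constructed so that each $u$ is first visited at time $\tau(u)$. Moreover, $\Pr(\tau(u)>t)\le e^{-tP(u)}$.*

*Proof.* When $v$ joins the frontier, let it wait for time $E_v/P(v)$, and then complete it by following heirs. These heirs have not been examined before, so the completion has the GCD law. The nodes that now join the frontier are the non-heir children of the newly visited nodes. Repeats of sampled sentences are supplied by independent Poisson processes. This gives the correct rates and the visiting times $\tau$.

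We prove the tail bound by induction on depth. It is an equality at the root. Let $v$ be a child of $u$, and let $p=P(v)/P(u)\le g(v)$. Then $\tau(v)$ is stochastically at most $E/P(u)+B'E'/P(v)$, where $E,E'$ are standard exponentials, $B'\in\{0,1\}$ vanishes with probability $p$, and all three are independent. This sum has Laplace transform
$$\frac{P(u)}{P(u)+z}\left(p+(1-p)\frac{P(v)}{P(v)+z}\right)=\frac{P(v)}{P(v)+z},$$
so it is exponential with rate $P(v)$. ∎

The rate of convergence is governed by the series
$$\zeta(\beta)=\sum_{u\in\mathcal T}(1-g(u))\,(1-c(u))\,P(u)^\beta .$$

**Theorem 1.** *For every $\beta\in(0,1)$,*
$$\sum_{m\ge1}m^{-\beta}\,\mathbb E\,\mathrm{TV}(\tilde Q_m,Q)<\infty\quad\Longleftrightarrow\quad\zeta(\beta)<\infty .$$
*Consequently, if $s=\inf\{\beta>0:\zeta(\beta)<\infty\}$ lies in $(0,1)$, then*
$$\limsup_{m\to\infty}\frac{\log\mathbb E\,\mathrm{TV}(\tilde Q_m,Q)}{\log m}=s-1 .$$

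*Proof.* Let $G(t)=\tilde Z_{S(t)}-Z=\sum_{v\in F(S(t))}P(v)(1-c(v))$. A node $v$ joins the frontier only if $B_v=1$, and it leaves at rate $P(v)$. Hence $P(v)\Pr(v\in F(S(t)))$ is the density of $\tau(v)$ on the event $B_v=1$. With the convention $\tau(\varnothing^-)=0$, this gives
$$\int_0^\infty t^{-\beta}\,\mathbb EG(t)\,dt=\sum_v(1-g(v))(1-c(v))P(v)^\beta\ \mathbb E\big[(P(v)\tau(v^-)+E_v)^{-\beta}\big].$$
By Lemma 1, $P(v)\tau(v^-)+E_v$ lies stochastically between one standard exponential and a sum of two independent ones. The integral therefore lies between $\Gamma(2-\beta)\zeta(\beta)$ and $\Gamma(1-\beta)\zeta(\beta)$.

Now let $G_m=\tilde Z_m-Z$, which is non-increasing. The holding times are $E'_m/\tilde Z_m$, where the $E'_m$ are independent standard exponentials, independent of the sequence of samples. The Poisson process $\Pi$ with gaps $E'_m$ satisfies $\Pi(Zt)\le N(t)\le\Pi(t)$, so $G_{\Pi(t)}\le G(t)\le G_{\Pi(Zt)}$. Also,
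$$\int_0^\infty t^{-\beta}\,\mathbb EG_{\Pi(t)}\,dt=\sum_{m\ge0}\frac{\Gamma(m+1-\beta)}{m!}\,\mathbb EG_m,$$
and the coefficients are asymptotic to $m^{-\beta}$. Thus $\sum_m m^{-\beta}\mathbb EG_m$ is finite exactly when $\zeta(\beta)$ is.

Fix a sentence $w$. Each iteration draws it with probability at least $P(w)$, so (2) gives
$$Q(w)\big(\mathbb EG_m-(1-P(w))^m\big)\le\mathbb E\,\mathrm{TV}(\tilde Q_m,Q)\le\mathbb EG_m/Z .$$
This proves the equivalence.

For $s<\beta<1$, monotonicity gives $m^{1-\beta}\mathbb EG_m\le\sum_{j\ge1}j^{-\beta}\mathbb EG_j<\infty$. So the limsup is at most $s-1$. If it were smaller, the series would converge for some $\beta<s$, a contradiction. ∎

**Example 2 (Expressions).** Take the context-free grammar `Exp ::= x | + Exp Exp`, followed by an end marker. Let tokens be independent, with probabilities $0<p<q$ for `+` and `x`, and $1-p-q>0$ for the marker. On internal nodes, $(1-g)(1-c)$ is bounded away from zero. The sum of $P(u)^\beta$ over these nodes is $D/(1-p^\beta D)+q^\beta D$, where $D$ is the Catalan generating function at $(pq)^\beta$. Now $D$ is finite exactly when $4(pq)^\beta\le1$, and in that case $D\le2$ and $p^\beta<1/2$. Hence $s=\log4/\log(1/pq)$.

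## 4 What ASAp Samples Before It Converges

Theorem 1 fixes an instance and lets $m$ grow. We now let the output length grow as well, which exposes the period before convergence.

**Overview of the Argument.** The intuition is as follows. At time $t$, ASAp has visited roughly the prefixes of probability above $1/t$. If there are about $t^s$ of them, the frontier has mass about $t^{s-1}$. The subtree below a prefix $u$ evolves like the whole tree, slowed down by a factor $P(u)$. Its frontier therefore has mass about
$$P(u)\cdot(tP(u))^{s-1}=P(u)^s\,t^{s-1}.$$
Until this falls to the order of the valid mass, ASAp weights $u$ by $P(u)^s$.

**Formalization.** A *finite-state instance* has a finite set of states, a start state $x_0$, and a nonempty set of accepting states. In state $x$, the constraint allows a set $A(x)$ of tokens. The model gives each $a\in A(x)$ a probability $p(a\mid x)>0$, and the next state is $xa$. A model with a bounded context window under a regular constraint has this form.

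Let $x_u$ be the state after reading $u$. The language $L_n$ consists of the allowed strings of length $n$ that end in an accepting state. We assume:

1. The transition graph is strongly connected and aperiodic.
2. Some state leaks: $\sum_{a\in A(x)}p(a\mid x)<1$.
3. The log-probabilities of the cycles are not all integer multiples of one number.

From here on, $Z$ and $Q$ refer to $L_n$. Constants $C$ and those implied by $\asymp$ may depend on the instance, but not on $n$.

Let $M_\beta(x,y)=\sum_{a\in A(x):\,xa=y}p(a\mid x)^\beta$. Let $\rho_\beta$ be its Perron root and $h_\beta$ its positive right eigenvector, normalized by $h_\beta(x_0)=1$. Define a Markov chain on tokens by
$$\mu_\beta(a\mid x)=\frac{p(a\mid x)^\beta\,h_\beta(xa)}{\rho_\beta\,h_\beta(x)},\qquad\text{so that}\qquad\mu_\beta(u)=P(u)^\beta\rho_\beta^{-|u|}h_\beta(x_u).$$
By the Perron–Frobenius theorem, $\mu_\beta(u)$ is the limiting probability of the prefix $u$ under the law on $L_n$ proportional to $P(w)^\beta$. Thus **$\mu_\beta$ is the GAD target at sequence-level temperature $1/\beta$**, and $Q(u)\to\mu_1(u)$. The same theorem gives $Z\asymp\rho_1^n$ and $\sum_{|u|=k}P(u)^\beta\asymp\rho_\beta^k$, where the sum is over allowed strings.

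The root $\rho_\beta$ is smooth and strictly decreasing in $\beta$. Assumption 2 gives $\rho_1<1$. By Assumption 3, some state allows two tokens, so $\rho_0>1$. There is therefore a unique
$$s\in(0,1)\quad\text{with}\quad\rho_s=1 .$$

**Theorem 2.** *There is a constant $K>0$, depending only on the instance, with the following property. Put*
$$m^\star=(KZ^{-s})^{1/(1-s)}.$$
*Let $n\to\infty$ and $m=m(n)\to\infty$ with $m/m^\star\to\lambda\in[0,\infty]$. Define $r\in[0,\infty]$ and $\varepsilon\in[0,1]$ by*
$$\lambda=r^{-1/(1-s)}\Big(1+\frac rs\Big),\qquad\varepsilon=\frac r{1+r},$$
*so that $\varepsilon=1$ when $\lambda=0$ and $\varepsilon=0$ when $\lambda=\infty$. Then, in probability:*

*(a) $\tilde Q_m(u)\to\varepsilon\,\mu_s(u)+(1-\varepsilon)\,\mu_1(u)$ for every fixed allowed string $u$;*

*(b) $\mathrm{TV}(\tilde Q_m,Q)\to\varepsilon$ and $\delta_{S_m}\to\varepsilon$;*

*(c) if $\lambda>0$, then $Q(S_m)\to1$.*

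*The limits for $\tilde Q_m$ also hold for the unconditional output law $\mathbb E\tilde Q_m$.*

Since $\sum_{w\in L_n}P(w)^s\asymp1$, the time scale can be written as
$$m^\star\asymp e^{H_s(Q)},\qquad H_s(Q)=\frac1{1-s}\log\sum_wQ(w)^s,$$
where $H_s$ is the Rényi entropy of order $s$.

**Example 3 (The banned token, continued).** In Example 1 there is one state. The ratio $\log0.81/\log0.01$ is irrational, so the assumptions hold. Since $\sqrt{0.81}+\sqrt{0.01}=1$, we have $s=1/2$ and $\mu_s(\texttt b)=1/10$. The error is $0$ at $m=0$ and is $1-o(1)$ throughout $1\ll m\ll0.82^{-n}$. At $m\sim\lambda K^2\,0.82^{-n}$ it tends to $(1+\lambda)^{-1/2}$.

The proof needs two lemmas.

**Lemma 2.** *The function $\log\rho_\beta$ is strictly convex. In particular, for $\sigma=(1+s)/2$ we have $\eta:=\rho_\sigma/\sqrt{\rho_1}<1$.*

*Proof.* For $\beta\ne\gamma$, consider the matrix with entries $\sum_{a:\,xa=y}\sqrt{\mu_\beta(a\mid x)\mu_\gamma(a\mid x)}$. It is diagonally similar to $M_{(\beta+\gamma)/2}/\sqrt{\rho_\beta\rho_\gamma}$, and its row sums are at most $1$ by Cauchy–Schwarz.

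If all row sums were $1$, the two chains would coincide. Multiplying around a cycle of length $k$ would show that its log-probability is $k\log(\rho_\beta/\rho_\gamma)/(\beta-\gamma)$, contrary to Assumption 3. So some row sum is below $1$, and by irreducibility so is the Perron root. This is strict midpoint convexity, which suffices by continuity. ∎

Let $\mathcal T_\infty$ be the tree of all allowed strings. Define $\ell$, $g$ and $\tau$ on it by the same formulas as before. The tail bound of Lemma 1 holds with the same proof. Put
$$G_u(t)=\sum_{v\in\mathcal T_\infty,\ v\succeq u}\ell(v)\,\mathbf 1[\tau(v)>t].$$

We use the key renewal theorem [15, §XI.1] in the following form. Let $(\xi_j)$ be a delayed renewal process whose gaps are non-arithmetic with finite mean $\nu$. If $z$ is continuous and decays exponentially at $\pm\infty$, then $\mathbb E\sum_jz(y-\xi_j)\to\nu^{-1}\int z$ as $y\to\infty$.

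**Lemma 3.** *For all $u\in\mathcal T_\infty$ and $t>0$,*
$$\sum_{v\succeq u}P(v)e^{-tP(v)}\le C\,\mu_s(u)\,t^{s-1}.\tag{3}$$
*Moreover, there is $K>0$ such that, for every $u$, $t^{1-s}G_u(t)\to K\mu_s(u)$ in $L^1$ as $t\to\infty$.*

*Proof.* *Step 1: the bound.* A cycle of probability $1$ would be the whole graph, contrary to Assumption 2. So along any path, $P$ drops by a constant factor within a bounded number of steps. A path therefore meets the band $e^{-j-1}<P(v)\le e^{-j}$ in $O(1)$ nodes.

It follows that the values $\mu_s(v)$ over descendants of $u$ in this band sum to $O(\mu_s(u))$. Each is $\asymp e^{-sj}$, so there are $O(\mu_s(u)e^{sj})$ such descendants. Now (3) follows from $\sum_{j\in\mathbb Z}e^{(s-1)j}\exp(-te^{-j-1})\le Ct^{s-1}$. The argument applies from any start state.

*Step 2: the mean.* In the tree started from state $x$, let
$$Y_x(t)=\sum_v\ell(v)\,\mathbf 1[\tau(v)-\tau(\varnothing)>t].$$
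The leaks sum to $1$ because $\rho_1<1$. Hence $\mathbb EY_x(t)=\Pr(U_x>t)$, where $U_x=\tau(V)-\tau(\varnothing)$ and $V$ is an independent node with law $\ell$.

If $V$ is the root, then $U_x=0$. With probability $p_a=p(a\mid x)$, the node $V$ starts with $a$. In that case $U_x$ is distributed as $(B_aE_a+U_{xa})/p_a$, with independent terms. So $I_x(t)=\mathbb E\min(U_x,t)$ satisfies
$$I_x(t)=\sum_{a\in A(x)}I_{xa}(p_at)+D_x(t),$$
where
$$D_x(t)=\sum_{a\in A(x)}\mathbb E\big[\min(B_aE_a+U_{xa},\,p_at)-\min(U_{xa},\,p_at)\big].$$
The function $D_x$ is continuous and $0\le D_x(t)\le|\Sigma|\min(1,t)$. Its limit at infinity is $\sum_a\Pr(B_a=1)\ge|A(x)|-1$, which is positive for some $x$.

Put $\psi_x(y)=e^{-sy}I_x(e^y)/h_s(x)$ and $z_x(y)=e^{-sy}D_x(e^y)/h_s(x)$. Then $z_x$ decays exponentially at $\pm\infty$, and
$$\psi_x(y)=\sum_a\mu_s(a\mid x)\,\psi_{xa}(y+\log p_a)+z_x(y).$$
Run the chain $\mu_s$ from $x$. Let $X_k$ be its state after $k$ tokens and $J_k$ the negative log-probability of those tokens under the model. By Step 1, $J_k\to\infty$ uniformly over paths. Also $\psi_x(y)\le Ce^{(1-s)y}$, since $I_x(t)\le t$. Iterating the equation therefore leaves no remainder:
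$$\psi_x(y)=\mathbb E\sum_{k\ge0}z_{X_k}(y-J_k).$$

The values of $J_k$ at the visits to a state $x'$ form a delayed renewal process with finite mean gap $\nu_{x'}>0$. The gaps are non-arithmetic by Assumption 3, because the log-probability of any cycle is the difference of those of two closed walks through $x'$. The key renewal theorem gives
$$\psi_x(y)\longrightarrow\sum_{x'}\frac1{\nu_{x'}}\int z_{x'}=:\frac Ks>0 .$$
Thus $\int_0^t\mathbb EY_x=I_x(t)\sim Kh_s(x)t^s/s$. The integrand is non-increasing. Comparing it with its averages over $[(1-\gamma)t,t]$ and $[t,(1+\gamma)t]$, and letting $\gamma\to0$, gives
$$\mathbb EY_x(t)\sim Kh_s(x)\,t^{s-1}.$$

*Step 3: concentration.* By Minkowski's inequality, Lemma 1 and (3), both $\|Y_x(t)\|_2$ and $\|G_u(t)\|_2$ are at most $\sum_vP(v)e^{-tP(v)/2}\le Ct^{s-1}$, with the sum taken over the relevant tree.

Fix $k\ge|u|$ and $\gamma\in(0,1)$. The subtrees rooted at the nodes $v$ of depth $k$ carry independent copies $Y^v$ of $Y_{x_v}$. Put
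$$\Xi(t)=\sum_{v\succeq u,\ |v|=k}P(v)\,Y^v(P(v)t).$$
With probability tending to $1$, every node of depth at most $k$ has $\tau\le\gamma t$. On that event,
$$G_u(t)=\sum_{v\succeq u,\ |v|=k}P(v)\,Y^v\big(P(v)(t-\tau(v))\big),$$
so $\Xi(t)\le G_u(t)\le\Xi((1-\gamma)t)$. By Step 2, $t^{1-s}\mathbb E\,\Xi(t)\to K\sum_v\mu_s(v)=K\mu_s(u)$. By independence,
$$\operatorname{Var}\big(t^{1-s}\Xi(t)\big)\le C\sum_{|v|=k}P(v)^{2s}\le C\rho_{2s}^k .$$
Since $\rho_{2s}<1$, taking $k$ large and $\gamma$ small gives convergence in probability. The $L^2$ bound upgrades this to convergence in $L^1$. ∎

*Proof of Theorem 2.* *Step 1: finite length.* By Assumption 1, there is a constant $d$ such that the prefix tree of $L_n$ agrees with $\mathcal T_\infty$ to depth $n-d$. Nodes of smaller depth have the same leaks and heir laws in both trees. We couple the trees so that these nodes have the same visiting times.

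For the remaining nodes, $e^{-z}\le z^{\sigma-1}$ and Lemma 2 give
$$\sum_{v\in\mathcal T_\infty,\ |v|\ge n-d}P(v)e^{-tP(v)}\le C\,t^{\sigma-1}\rho_\sigma^n\le C\eta^n\sqrt{Z\,t^{s-1}}.\tag{4}$$
Let $W_u(t)=P(u)\tilde c_{S(t)}(u)$ and $\phi(t)=Z+Kt^{s-1}$. Combining (1), Lemma 1, Lemma 3 and (4), we obtain, for fixed $u$, large $n$ and all $t>0$,
$$\mathbb E\big|W_u(t)-ZQ(u)-K\mu_s(u)t^{s-1}\big|\le\omega_u(t)\,t^{s-1}+C\eta^n\phi(t).\tag{5}$$
Here $\omega_u$ is bounded, does not depend on $n$, and tends to $0$ at infinity.

*Step 2: counting iterations.* Let $\Phi(t)=\int_0^t\phi=Zt+Kt^s/s$. The counting process $N$ has intensity $W_\varnothing$. So $N(t)-\int_0^tW_\varnothing$ has mean zero and variance $\mathbb E\int_0^tW_\varnothing$. Integrating (5) shows that $N(t)/\Phi(t)\to1$ in probability whenever $n,t\to\infty$.

Define $t_n$ by $\Phi(t_n)=m$. Then $t_n\to\infty$. We have $\Phi(at)\ge a^s\Phi(t)$ for $a\ge1$, and the reverse inequality for $a\le1$. Hence the time $T_m$ of the $m$-th iteration satisfies $T_m/t_n\to1$ in probability. Since $W_u$ is monotone, (5) gives
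$$P(u)\,\tilde c_{S_m}(u)=ZQ(u)+K\mu_s(u)\,t_n^{s-1}+o_{\Pr}(\phi(t_n)).\tag{6}$$
Put $r_n=Kt_n^{s-1}/Z$. The equation $\Phi(t_n)=m$ becomes $m/m^\star=r_n^{-1/(1-s)}(1+r_n/s)$. The right side is a decreasing bijection of $(0,\infty)$, so $r_n\to r$.

*Step 3: the limits.* A fixed node is visited with probability tending to $1$. Dividing (6) by its value at the root therefore gives (a). The value at the root also gives $\delta_{S_m}\to\varepsilon$, which with (2) is the upper bound in (b).

For the lower bound, keep only the first $k$ tokens. By (a), the distance between these marginals of $\tilde Q_m$ and $Q$ tends to
$$\varepsilon\Big(1-\sum_{|u|=k}\min\{\mu_s(u),\mu_1(u)\}\Big)\ge\varepsilon\Big(1-\sum_{|u|=k}\sqrt{\mu_s(u)\mu_1(u)}\Big)\ge\varepsilon(1-C\eta^k).$$
Letting $k\to\infty$ proves (b).

For (c), Lemma 1 and (4) give $\mathbb E[1-Q(S(t_n/2))]\le C\eta^n\sqrt{r_n}$, which tends to $0$ when $r<\infty$.

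For $\mathbb E\tilde Q_m$, statement (a) follows by bounded convergence. The upper bound on the distance follows by convexity, and the lower bound follows from (a) as above. ∎

**The Length of the Hot Prefix.** The heating extends beyond a bounded number of tokens. Let $\chi_\beta=-\frac{d}{d\beta}\log\rho_\beta$. By the derivative formula for a Perron root and the ergodic theorem, $\chi_\beta$ is the almost sure limit of $-\frac1k\log P(w_{1:k})$ under $\mu_\beta$. Lemma 2 gives
$$\chi_s>\frac{-\log\rho_1}{1-s}>\chi_1 .$$

**Theorem 3.** *In Theorem 2, suppose that $\lambda=0$. Fix $\theta\in(0,1)$ and let $k=\lfloor\theta\log m/(s\chi_s)\rfloor$. If $\mathcal U_n$ are sets of allowed strings of length $k$ with $\mu_s(\mathcal U_n)\to0$, then $\tilde Q_m(\mathcal U_n)\to0$ in probability.*

In particular, the first $k$ tokens of a sample have log-loss $\chi_s+o(1)$ per token with probability tending to $1$, which exceeds the target's rate $\chi_1$. When $m$ is exponential in $n$, these tokens are a constant fraction of the output.

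*Proof.* Here $r_n\to\infty$. So $Z=o(t_n^{s-1})$ and $m\sim Kt_n^s/s$, and $\tilde Z_m\sim Kt_n^{s-1}$ in probability. Put $t=t_n/2$. Then $k=\theta\log t/\chi_s+O(1)\le\theta n+O(1)$.

Either the length-$k$ prefix of a sample is already visited, or the sample passes through a frontier node of depth at most $k$. On the event $T_m\ge t$, whose probability tends to $1$, we therefore have
$$\tilde Z_m\,\tilde Q_m(\mathcal U_n)\le\sum_{u\in\mathcal U_n}W_u(t)+\sum_{|v|\le k}P(v)\mathbf 1[\tau(v)>t].$$
By (1), Lemma 1 and (3), the first sum has mean at most $Z+C\mu_s(\mathcal U_n)t^{s-1}=o(t^{s-1})$.

For the second sum, choose $\beta\in(0,s)$ so close to $s$ that $\theta\log\rho_\beta<(s-\beta)\chi_s$. By Lemma 1 and $e^{-z}\le z^{\beta-1}$, its mean is $O(t^{\beta-1}\rho_\beta^k)=o(t^{s-1})$. ∎

**Other Ways to Grow the Trie.** CARS [3] keeps the same weights as ASAp. Below the frontier, it samples from $P$ instead of GCD and rejects if it meets an invalid token. An attempt is accepted with probability $Z/\tilde Z$.

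**Corollary 1.** *With its own constant $K$ in $m^\star$, the acceptance probability of CARS after $m$ attempts tends in probability to $1-\varepsilon$, in the notation of Theorem 2. The number of attempts until the first acceptance, multiplied by $Z^s$, converges in law to $(K/s)E^s$, where $E$ is a standard exponential.*

*Proof.* Let a node $u$ choose the heir $ua$ with probability $P(a\mid u)$, and no heir with the remaining probability. This gives the visiting times of CARS. Identity (1) holds for any finite prefix-closed set of visited nodes.

The proofs of Lemmas 1 and 3 use three properties of heirs: their law depends only on the state, each node has at most one, and $ua$ is the heir with probability at least $P(a\mid u)$. All three still hold. So do Steps 1 and 2 of the proof of Theorem 2, which give the first claim.

In continuous time, acceptances arrive at rate $Z$, so the first occurs at time $E/Z$. By Step 2 and monotonicity, $Z^sN(y/Z)\to Ky^s/s$ in probability, uniformly for $y$ in compact subsets of $(0,\infty)$. ∎

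Park et al. suggest seeding $S$ by a targeted search. For the accuracy of the estimate $\tilde Z_S$, this can save at most a constant factor in the number of samples.

**Proposition 1.** *For large $n$ and $1\le m\le m^\star$, every set $S\subseteq L_n$ of size at most $m$ satisfies $\tilde Z_S/Z\ge C^{-1}(m^\star/m)^{(1-s)/s}$.*

*Proof.* Let $t^s=\kappa m$ for a large constant $\kappa$. Consider the nodes of $\mathcal T_\infty$ at which $P$ first falls below $1/t$. Each has $P\asymp1/t$, and their $\mu_s$-masses sum to $1$. So their total $P$-mass is $\asymp t^{s-1}$, with constants independent of $\kappa$.

At most $m$ of them are visited, and these have mass at most $m/t=t^{s-1}/\kappa$. Since $Z=O(t^{s-1})$, those of depth at least $n-d$ have mass $o(t^{s-1})$ by (4). The rest form an unvisited antichain in the prefix tree of $L_n$. Hence $\tilde Z_S=\Omega(t^{s-1})$, while $Z\asymp(m^\star)^{-(1-s)/s}$. ∎

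## 5 A Monotone Final Draw

We return to arbitrary models and grammars. ASAp gives a frontier node $v$ the weight $P(v)$, which is only an upper bound on its valid mass. We keep ASAp's exploration, but in the output distribution we use that bound only to remove excess weight.

**Algorithm 1 (ASAp with a clipped final draw).** Let $R_0$ be the GCD distribution. For $j=1,\dots,m$:

1. Run one iteration of ASAp, obtaining $S=S_j$.
2. Find $y>0$ such that
$$yP(S)+\sum_{v\in F(S)}\min\{R_{j-1}(v),\,yP(v)\}=1 .$$
3. Let $R_j$ pick $w\in S$ with probability $yP(w)$, or pick $v\in F(S)$ with probability $\min\{R_{j-1}(v),yP(v)\}$ and complete it by GCD.

Return a draw from $R_m$.

The left side in Step 2 is continuous and increases strictly from $0$ to $\infty$, so $y$ exists and is unique. Steps 2 and 3 use only probabilities that ASAp has already stored.

For a convex function $f$ on $(0,\infty)$ with $f(1)=0$, let $D_f(R\|Q)=\sum_wQ(w)f(R(w)/Q(w))$. This includes total variation and both directions of KL divergence.

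**Theorem 4.** *On every run and for every such $f$, $D_f(R_m\|Q)$ is non-increasing in $m$. Moreover,*
$$\mathrm{TV}(R_m,Q)\le\mathrm{TV}(\tilde Q_m,Q)+1-Q(S_m),$$
*and the right side tends to $0$ almost surely. In the setting of Theorem 2,*
$$\mathrm{TV}(R_m,Q)\le\min\{\mathrm{TV}(R_0,Q),\ \varepsilon+o_{\Pr}(1)\}.$$

*Proof.* We claim that $R_j(w)$ lies between $R_{j-1}(w)$ and $yP(w)$ for every sentence $w$. This is immediate for $w\in S$. Otherwise $w$ lies below some $v\in F(S)$, and both distributions complete $v$ by GCD. If $R_{j-1}(v)\le yP(v)$, nothing changes. If not, then $R_j(w)\le R_{j-1}(w)$. In that case also $R_j(w)\ge yP(w)$, because GCD goes from $v$ to $w$ with probability at least $P(w)/P(v)$.

So each ratio $R(w)/Q(w)$ moves toward the constant $yZ$ without crossing it. Subtract from $f$ a supporting line at $yZ$. The remainder is nonnegative, convex and zero at $yZ$, so none of its terms increases. The line contributes equally to both divergences, since $R_{j-1}$ and $R_j$ have total mass $1$. This proves monotonicity.

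The left side in Step 2 is at most $y\tilde Z_S$, so $y\ge1/\tilde Z_S$. Hence $\min\{R_m(w),Q(w)\}\ge(1-\delta_S)Q(w)$ on $S=S_m$. By (2),
$$\mathrm{TV}(R_m,Q)\le1-Q(S)(1-\delta_S)\le1-Q(S)+\mathrm{TV}(\tilde Q_m,Q).$$
Almost surely, every sentence is eventually sampled. Then $Q(S_m)\to1$, and $\delta_{S_m}\to0$ by (1). The last claim follows from monotonicity and Theorem 2(b, c), since the bound by $\varepsilon$ is trivial when $\lambda=0$. ∎

In Example 1, Algorithm 1 is therefore exact for every $m$.

**Discussion and Limitations.** The time scale $m^\star$ is large. When $s>1/2$, it is exponentially larger than the $1/Z$ attempts that plain rejection sampling needs on average for one exact sample.

Making the model more grammatical has a limited effect. Suppose all allowed probabilities are multiplied by a common factor greater than $1$, with Assumptions 1–3 preserved. Then $Q$ is unchanged and $s$ increases, but $m^\star\asymp e^{H_s(Q)}$ remains at least of the order of the exponential of the Shannon entropy of $Q$. This is consistent with the report in [1] that fine-tuning did not noticeably speed up convergence.

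Theorems 1 and 4 cover neural models and context-free grammars. Theorems 2 and 3 are proved only for finite-state instances satisfying Assumptions 1–3. Their constants depend on the instance, and we give no rate for their limits. We have run no experiments, and do not claim that the limiting temperature is reached within practical budgets. Algorithm 1 prevents deterioration, but we do not show that it shortens the time to convergence.

## 6 Related Work

**Constraint-Aligned Decoding.** GAD, ASAp and its almost sure convergence are due to Park et al. [1]. Anaya Gonzalez et al. [2] observed that ASAp is not monotone, and gave MCMC samplers whose output law improves monotonically. Their guarantee averages over the run. Theorem 4 holds for each realized trie, from which one can then draw any number of independent samples.

Parys et al. [3] prove that CARS is exact, that its acceptance probability is monotone, and that its expected progress per step diminishes. They note that the size of its gain is hard to analyze. Corollary 1 determines its acceptance curve for finite-state instances. Other recent work estimates future grammaticality by lookahead or by learned correctors [6, 7]. Adaptive search trees for discrete sampling predate this literature [8, 9]. We are not aware of an earlier description of the tempered phase or of its duration.

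**Fragmentation and Renewal Theory.** In continuous time, the frontier of ASAp behaves as a self-similar fragmentation with loss of mass, and $s$ is its Malthusian exponent. Laws of large numbers for single-type fragmentations are due to Filippov [10], Brennan and Durrett [11], and, without conservation of mass, Bertoin and Gnedin [12]. Lemma 3 is a finite-state counterpart of their results. Its concentration step follows the idea in [12] of splitting into independent subtrees. Integrating the tail before applying the renewal theorem follows Goldie [13], and Janson [14] develops renewal methods for tries. Clipping likelihood ratios, as in Section 5, is a classical device in robust testing [16].

## 7 Conclusion

On long outputs of finite-state instances, ASAp passes through three stages. It starts as GCD, its prefixes then follow the target at temperature $1/s$, and it reaches the target after about $e^{H_s(Q)}$ iterations. The middle stage arises because ASAp samples from upper bounds that it has tightened unevenly. Using the same bounds only as caps gives a decoder whose error never increases. It remains open whether the exact temperature law extends to grammars with unbounded nesting, for which Theorem 1 already gives the exponent of convergence.
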